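# Nash Equilibrium Seeking in Convex–Concave Two-Coalition Zero-Sum Games Under Edge Agreements: An Exact Convergence Criterion and Stabilization by One Agent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study nonsmooth convex–concave zero-sum games between two coalitions under edge agreements. We assume that an equilibrium exists, subgradients grow at most linearly, the switching digraphs are doubly stochastic and uniformly strongly connected, and the step sizes are square summable but not summable. We first show that every run of the projected subgradient algorithm of Lei *et al.* is asymptotic to a finite sum of rotations about an equilibrium. This yields a necessary and sufficient condition for convergence under all admissible initial estimates and step sizes, and shows that the published convergence theorem fails as stated. We then prove that one agent can restore convergence in every such game by a local filter, while all other agents keep their updates. For each $\gamma<1/3$, finitely many filters at that agent and suitable power-law step sizes give a restricted duality gap of order $k^{-\gamma}$ at the current states.**

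***Index Terms*—Distributed algorithm, edge agreements, last-iterate convergence, Nash equilibrium.**

## Nomenclature

| Symbol | Explanation |
|---|---|
| $x,\ y$ | Stacked states of coalitions $\mathcal V_1,\mathcal V_2$. |
| $x_i,\ y_j$ | Estimates of $x$ and $y$ held by agents $i$ and $j$. |
| $\hat x_i,\ \hat y_j$ | Weighted averages of neighbors' estimates. |
| $\tilde y_i,\ \tilde x_j$ | Opposing states received by agents $i$ and $j$. |
| $\xi_l,\ \lambda_l$ | State and gain of filter $l$ at agent 1. |
| $\alpha(k),\ t_k$ | Step size and elapsed time $\sum_{h<k}\alpha(h)$. |

## I. Introduction

In a two-coalition zero-sum game (ZSG), agents cooperate with their teammates against an opposing team. Such games were treated in continuous time in [2], and by subgradient and mirror steps over switching graphs in [3], [4]. The main results of these works on convergence of the states assume strict convexity–concavity.

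Edge agreements [5] are linear constraints between neighbors, with consensus and formations as special cases. Lei *et al.* [1] introduced them into two-coalition ZSGs and combined subgradients with local kernel projections of the kind used in [6]. Their Theorem 1 asserts convergence to a Nash equilibrium without any strictness. Section V gives a counterexample. It is therefore natural to ask exactly when the algorithm converges, and how little must be changed to make it converge always.

For the first question, the closest work is that of Holding and Lestas [7]. They showed that the limiting solutions of a $C^2$ saddle flow obey a linear differential equation. Isometric behavior of contraction semigroups on limit sets goes back to [8], and sufficient conditions for nonsmooth saddle flows appear in [9]. Comparisons between discrete schemes and monotone flows are surveyed in [10]. We use these ideas to obtain an exact criterion for the nonsmooth, discrete-time, distributed algorithm.

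For the second question, averaging gives optimal rates for nonsmooth decentralized problems [11], but controls an average rather than the states being played. Forward-reflected methods need smoothness [12], and iterative regularization [13] changes both players' updates. Anytime last-iterate rates with exponents up to $1/4$ were recently obtained in [14], [15], in the different setting of centralized problems with a Lipschitz operator and noisy evaluations. Damping a saddle flow by an auxiliary variable is known in continuous time [7, Part II], [16], and regularization on several scales is used in [17]. Our filters build on these last two ideas.

The contributions are as follows. Both hold under Assumptions 1–4 below, which allow switching graphs and unbounded subgradients.

1) We determine the asymptotic form of every run of the algorithm in [1]. It converges for all admissible initial estimates and step sizes if and only if the game has no *rotating mode*. This condition involves only the total cost and the agreements.
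2) We show that a single agent can enforce convergence without extra messages or subgradient evaluations. With suitable power-law steps, the gap at the current states decays with any prescribed exponent below $1/3$, although the opposing coalition runs plain subgradient ascent. We know of no earlier last-iterate rate for general nonsmooth convex–concave games in which only one side is modified.

Section II collects preliminaries, and Section III formulates the problem. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Norms are Euclidean, and $\otimes$ is the Kronecker product. We write $\|\alpha\|_2^2=\sum_k\alpha^2(k)$. For a curve $z$, the symbol $\dot z$ denotes its right derivative, and $\operatorname{osc}(z;I)=\sup_{r,s\in I}\|z(r)-z(s)\|$.

### B. Graph Theory

The digraph of a nonnegative matrix $[a_{ij}]$ has an edge $(j,i)$ when $a_{ij}>0$. Then $j$ is a parent of $i$. A sequence of digraphs is $B$-strongly connected if the union of any $B$ consecutive members is strongly connected.

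### C. Convex Analysis

Let $\phi(p,q)$ be finite and convex–concave on a product of Euclidean spaces. Write $\partial_p\phi$ for its subgradients in $p$ and $\partial_q\phi$ for its supergradients in $q$. Its saddle operator is $T=\partial_p\phi\times(-\partial_q\phi)$. For $(\mu,-\pi)\in T(p,q)$ and $(\mu',-\pi')\in T(p',q')$,

$$
\begin{aligned}
\phi(p,q)+\langle\mu,p'-p\rangle&\le\phi(p',q)\le\phi(p',q')+\langle\pi',q-q'\rangle,\\
\phi(p',q')+\langle\mu',p-p'\rangle&\le\phi(p,q')\le\phi(p,q)+\langle\pi,q'-q\rangle .
\end{aligned}\tag{1}
$$

The four slacks in (1) add up to $\langle\mu-\mu',p-p'\rangle-\langle\pi-\pi',q-q'\rangle$.

### D. Two-Player ZSGs

The Nash equilibria of the ZSG with cost $\phi$ are the zeros of $T$.

*Lemma 1 ([18], [19, Th. 3.1]):* The operator $T$ is maximal monotone. From every initial point, $\dot z\in-T(z)$ has a unique Lipschitz solution on $[0,\infty)$. Its right derivative exists everywhere, is right-continuous, has nonincreasing norm, and is the least-norm element of $-T(z(t))$. The solution maps $\Phi_t$ form a semigroup of nonexpansive maps.

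## III. Problem Setup

Let $\mathcal V_1=\{1,\dots,m\}$ and $\mathcal V_2=\{m+1,\dots,n\}$. Agent $i\in\mathcal V_1$ holds an estimate $x_i\in\mathbb R^{md}$, whose $i$th block $x_{i,i}$ is its own state. The coalition state is $x=\operatorname{col}(x_{1,1},\dots,x_{m,m})$. Define $y_j$ and $y$ likewise for $\mathcal V_2$. The vectors $\tilde y_i$ and $\tilde x_j$ collect the states of fixed sets of parents in the opposing coalition. The local costs $f_i$ and $-g_j$ satisfy

$$U(x,y)=\sum_{i\in\mathcal V_1}f_i(x,\tilde y_i)=\sum_{j\in\mathcal V_2}g_j(\tilde x_j,y).$$

On fixed edge sets $\mathcal E_1,\mathcal E_2$, the agreements are

$$A_{i,j}(x_{i,i}-x_{j,j})=b_{i,j},\ (j,i)\in\mathcal E_1;\qquad A_{i,j}(y_{i,i}-y_{j,j})=b_{i,j},\ (j,i)\in\mathcal E_2 .$$

Write them as $M_1x=\bar b_1$ and $M_2y=\bar b_2$, with solution sets $\Omega_1,\Omega_2$. Each agent knows only the rows belonging to its incoming edges:

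$$M_{1,i}x=\bar b_{1,i},\qquad M_{2,j}y=\bar b_{2,j}.\tag{2}$$

Let $P_{r,i}$ and $P_r$ be the orthogonal projections onto $\ker M_{r,i}$ and $\ker M_r=\bigcap_i\ker M_{r,i}$. The problem is to find $(x^*,y^*)\in\Omega_1\times\Omega_2$ such that

$$U(x^*,y)\le U(x^*,y^*)\le U(x,y^*)\qquad\forall (x,y)\in\Omega_1\times\Omega_2.\tag{3}$$

*Assumption 1:* The weight matrices $\mathcal A_1(k),\mathcal A_2(k)$ within the coalitions are doubly stochastic with positive diagonals. Their nonzero entries are at least some $\eta>0$, and each sequence of digraphs is $B$-strongly connected.

*Assumption 2:* Each $f_i$ is finite and convex in $x$, and each $g_j$ is finite and concave in $y$. At every $(x,y)$, all elements of $\partial_xf_i$ and $\partial_yg_j$ have norm at most $L(1+\|x\|+\|y\|)$.

*Assumption 3:* $\alpha(k)>0$, $\sum_k\alpha(k)=\infty$, and $\|\alpha\|_2<\infty$.

*Assumption 4:* Problem (3) has a solution. Its value is denoted by $v$.

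*Remark 1:* In [1], the graphs are fixed, every $f_i$ and $g_j$ is convex–concave, and subgradients are bounded. That bound is stated on the sets (2), but is applied at averages that can lie outside them, so we read it as global. Existence of an equilibrium is used in the proof there.

For $R$ large enough that an equilibrium is admissible in the maximum below, define

$$\operatorname{Gap}_R(x,y)=\max\{U(x,y')-U(x',y):x'\in\Omega_1,\ y'\in\Omega_2,\ \|x'\|,\|y'\|\le R\}.$$

This is nonnegative at feasible pairs. A feasible pair solves (3) exactly when its gap vanishes for all large $R$.

## IV. Main Result

Let $\hat x_i=\sum_h[\mathcal A_1(k)]_{ih}x_h$ and $\hat y_j=\sum_h[\mathcal A_2(k)]_{jh}y_h$. Starting from estimates that satisfy (2), consider

$$
\begin{aligned}
x_i(k+1)&=x_i+P_{1,i}\big(\hat x_i-x_i-\alpha(F_i+\nu_i)\big),&F_i&\in\partial_xf_i(\hat x_i,\tilde y_i),\\
y_j(k+1)&=y_j+P_{2,j}\big(\hat y_j-y_j+\alpha G_j\big),&G_j&\in\partial_yg_j(\tilde x_j,\hat y_j).
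\end{aligned}\tag{4}
$$

Right-hand sides are evaluated at time $k$, and the subgradients may be chosen arbitrarily. We set $\nu_i=0$ for $i\ne1$. Agent 1 keeps $J\ge0$ private filters, with arbitrary initial values and gains $\lambda_l(k)\in(0,1]$:

$$\nu_1=m\sum_{l=1}^J\lambda_l(\hat x_1-\xi_l),\qquad \xi_l(k+1)=\xi_l+\alpha\lambda_l(\hat x_1-\xi_l).\tag{5}$$

For $J=0$, this is algorithm (8) of [1], with the projection acting on the subgradient as in the text and proof there. A run *solves* (3) if, for some equilibrium $(x^\circ,y^\circ)$, all $x_i(k)\to x^\circ$ and all $y_j(k)\to y^\circ$.

*Definition 1:* A *rotating mode* at an equilibrium $(x^\circ,y^\circ)$ consists of unit vectors $u\in\ker M_1$, $w\in\ker M_2$ and a number $\kappa>0$ with the following property. For some $\varrho>0$, all $|\sigma|,|\tau|\le\varrho$, and all $(x,y)\in\Omega_1\times\Omega_2$,

$$
\begin{aligned}
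U(x,y^\circ+\tau w)&\ge v+\kappa\tau\langle u,x-x^\circ\rangle,\\
U(x^\circ+\sigma u,y)&\le v+\kappa\sigma\langle w,y-y^\circ\rangle .
\end{aligned}\tag{6}
$$

In particular, $U(x^\circ+\sigma u,y^\circ+\tau w)=v+\kappa\sigma\tau$ on a square.

***Theorem 1:*** Let Assumptions 1–4 hold and $J=0$.

1) For every run there are an equilibrium $(x^\circ,y^\circ)$, finitely many rotating modes $(u_h,w_h,\kappa_h)$ at it (possibly none), and real numbers $r_h,\varphi_h$ such that, for all agents,

$$
\begin{aligned}
x_i(k)&=x^\circ+\frac1{\sqrt m}\sum_hr_h\cos(\omega_ht_k+\varphi_h)\,u_h+o(1),\\
y_j(k)&=y^\circ+\frac1{\sqrt{n-m}}\sum_hr_h\sin(\omega_ht_k+\varphi_h)\,w_h+o(1),
\end{aligned}\tag{7}
$$

where $\omega_h=\kappa_h/\sqrt{m(n-m)}$.

2) If the game has a rotating mode, there are initial estimates and $c>0$ such that, whenever $\|\alpha\|_2<c$, the distance from $(x(k),y(k))$ to the equilibrium set has a positive lower limit. This holds for every choice of subgradients.

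Hence all runs solve (3), for all step sizes satisfying Assumption 3, if and only if the game has no rotating mode.

*Remark 2:* It suffices that $U(\cdot,y^*)$ have a unique minimizer on $\Omega_1$ for one equilibrium $(x^*,y^*)$. Indeed, a mode would give
$$v\le U(x^\circ+\sigma u,y^*)\le v+\kappa\sigma\langle w,y^*-y^\circ\rangle$$
for both signs of $\sigma$, and hence a segment of minimizers. The symmetric condition on $U(x^*,\cdot)$ also suffices, as does separability of $U$. Thus strictness on one side is enough.

The next theorem holds whether or not rotating modes are present.

***Theorem 2:*** Let Assumptions 1–4 hold.

1) If $J=1$ and $\lambda_1\equiv1$, every run of (4), (5) solves (3).

2) Let $J\ge1$ and $\alpha(k)=\alpha_0(k+1)^{-\beta}$, where $\alpha_0>0$, $\beta>1/2$, $\gamma>0$, and

$$\Big(2+\frac1{2^J-1}\Big)\gamma<\beta<1-\gamma.\tag{8}$$

Let $k_\flat$ be the largest power of two not exceeding $k+1$, and set

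$$\lambda_l(k)=k_\flat^{-c_l},\qquad c_l=\gamma\,\frac{2^l-1}{2^J-1}.\tag{9}$$

Then every run solves (3). Moreover, for each admissible $R$,

$$|\operatorname{Gap}_R(x(k),y(k))|=O(k^{-\gamma}),\qquad \operatorname{dist}\big((x(k),y(k)),\Omega_1\times\Omega_2\big)=O(k^{-\beta}).$$

*Proof:* Both theorems are proved in the Appendix. ■

*Remark 3:* A suitable $\beta$ exists whenever $\gamma<(2^J-1)/(3\cdot2^J-2)$. This threshold equals $1/4$, $3/10$, and $7/22$ for $J=1,2,3$, and tends to $1/3$. The single choice $\beta=2/3$ permits every $\gamma<1/3$ when $J$ is large enough. The implied constants depend on the game, network, initial values, parameters, and $R$. We do not claim that the exponent is optimal.

## V. Examples

*Example 1:* Let $m=d=1$ and $n=2$, with trivial agreements and

$$f_1=g_2=U(x,y)=\min_{|c|\le1}\{cy+|x-c|\}.$$

This function is convex in $x$, concave in $y$, and 1-Lipschitz in each variable. The origin is an equilibrium, and $U=xy$ on $[-1,1]^2$.

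Take $\alpha(k)=1/(k+2)$ and start at $(1/2,0)$. All hypotheses of [1, Th. 1] hold. Inside the square, a step with $J=0$ multiplies $x^2+y^2$ by $1+\alpha^2(k)$. The product of these factors is less than $e^{\pi^2/6-1}<2$, so
$$1/4\le x^2(k)+y^2(k)<1/2\qquad\text{for all }k.$$
The closure of this annulus contains no equilibrium. Thus [1, Th. 1] fails.

The error is in Step 2 of its proof. Indices from two subsequences are taken to differ by less than a constant fixed in advance, which need not be possible for a slowly oscillating sequence.

*Example 2:* On $\mathbb R^2\times\mathbb R$, with trivial agreements, compare

$$U_1=(x^1+x^2)y+|x^2|^2,\qquad U_2=(x^1+x^2)y+|x^2|,$$

where $x^1,x^2$ are the coordinates of $x$. Both games have the origin as their only equilibrium and are bilinear on $\{x^2=0\}$. Neither is covered by Remark 2.

In either game, a mode must have $u=\pm(1,0)$. For $U_1$, the first inequality in (6) fails at $x=(0,-\tau w/2)$, so all unfiltered runs converge. For $U_2$, (6) holds with $u=(1,0)$ and $w=\kappa=\varrho=1$, so some do not. By Theorem 2, one filter makes all runs converge in both games.

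## VI. Conclusion

Under Assumptions 1–4, rotating modes are the only obstruction to convergence of the projected subgradient algorithm with edge agreements. One agent can remove this obstruction by local filtering. With suitable power-law steps, it can also secure any last-iterate gap exponent below $1/3$. The analysis uses doubly stochastic weights and a common step size.

## Appendix

Translate coordinates so that an equilibrium is at the origin. Assumption 2 persists with a different $L$. Now $\Omega_r=\ker M_r$. By induction, $P_{1,i}x_i=x_i$, so
$$x_i(k+1)=P_{1,i}\big(\hat x_i-\alpha(F_i+\nu_i)\big),$$
and similarly for $y_j$.

Constants $C$ may depend on the game, network, $J$, initial values, and an upper bound for $\|\alpha\|_2$. They do not depend on time or on the choice of subgradients. Set

$$\bar x=\frac1mP_1\sum_ix_i,\qquad \bar y=\frac1{n-m}P_2\sum_jy_j,\qquad e=\sum_i\|x_i-\bar x\|+\sum_j\|y_j-\bar y\|.$$

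The vectors $x,\hat x_i$ are within $e$ of $\bar x$, and $y,\hat y_j$ are within $e$ of $\bar y$.

***Lemma 2:*** All variables in (4), (5) are bounded by $C$. There is $\rho\in(0,1)$ such that

$$e(k)\le C\varepsilon(k),\qquad \varepsilon(k):=\rho^k+\sum_{h=0}^k\rho^{k-h}\alpha(h).$$

Moreover, $\varepsilon(k)\to0$ and $\sum_k\alpha(k)\varepsilon(k)\le C\|\alpha\|_2$.

*Proof:* Let $\Lambda(k)=\operatorname{blockdiag}(P_{1,i})(\mathcal A_1(k)\otimes I)$ and $\mathcal C=\{\mathbf 1\otimes a:a\in\ker M_1\}$. The matrix $\Lambda(k)$ is nonexpansive. Both it and its transpose fix $\mathcal C$ pointwise, so it preserves $\mathcal C^\perp$.

Suppose $\Lambda(k)$ preserves the norm of a vector. Strict convexity of the squared norm and the positive diagonal force its blocks to agree along each current edge. Each block must also be fixed by $P_{1,i}$, so the vector is unchanged. Consequently, only vectors in $\mathcal C$ keep their norm for $B$ steps. The admissible $B$-tuples of matrices form a compact set, so their products contract $\mathcal C^\perp$ uniformly. The same holds for $\mathcal V_2$.

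Define
$$V=\sum_i\|x_i\|^2+\sum_j\|y_j\|^2+m\sum_l\|\xi_l\|^2,\qquad \bar V(k)=1+\max_{h\le k}V(h).$$
The inputs $F_i,G_j,\nu_i$ are bounded by $C\bar V^{1/2}$. Since $\mathbf 1\otimes\bar x$ is the projection of $\operatorname{col}(x_i)$ onto $\mathcal C$, the contraction gives
$$e(k)\le C\bar V^{1/2}(k)\,\varepsilon(k).$$
Young's convolution inequality gives $\|\varepsilon\|_2\le C$. With Cauchy–Schwarz, this proves the assertions about $\varepsilon$.

In the increment of $V$, the first-order filter terms add up to $-2\alpha m\sum_l\lambda_l\|\hat x_1-\xi_l\|^2\le0$. Therefore

$$V(k+1)\le V-2\alpha\Big(\sum_i\langle F_i,\hat x_i\rangle-\sum_j\langle G_j,\hat y_j\rangle\Big)+C\alpha^2\bar V.$$

Assumption 2 bounds the local Lipschitz constant of $U$ in $x$ through the $f_i$, and in $y$ through the $g_j$. Convexity and concavity then give

$$
\begin{aligned}
\sum_i\langle F_i,\hat x_i\rangle&\ge U(x,y)-U(0,\bar y)-C\bar V^{1/2}e,\\
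-\sum_j\langle G_j,\hat y_j\rangle&\ge U(\bar x,0)-U(x,y)-C\bar V^{1/2}e.
\end{aligned}
$$

By (3), $U(\bar x,0)\ge U(0,\bar y)$. Since $\alpha\le\varepsilon$, we obtain $\bar V(k+1)\le(1+C\alpha\varepsilon)\bar V(k)$. Hence $\bar V$ is bounded. ■

We next pass to continuous time. Put

$$p=\sqrt m\,\bar x,\quad \zeta_l=\sqrt m\,P_1\xi_l,\quad q=\sqrt{n-m}\,\bar y,\quad X=(p,\zeta_1,\dots,\zeta_J),\quad z=(X,q).$$

On the Euclidean space $(\ker M_1)^{J+1}\times\ker M_2$, define

$$W(p,q)=U\Big(\frac p{\sqrt m},\frac q{\sqrt{n-m}}\Big),\qquad Q_\lambda(z)=\sum_l\lambda_l\|p-\zeta_l\|^2,\qquad \mathcal L_\lambda=W+\tfrac12Q_\lambda .$$

The function $\mathcal L_\lambda$ is convex in $X$ and concave in $q$. Its saddle operator $T_\lambda$ is bounded on bounded sets, uniformly in the gains, and

$$\langle g-g',z-z'\rangle\ge Q_\lambda(z-z')\qquad\text{for }g\in T_\lambda(z),\ g'\in T_\lambda(z').\tag{10}$$

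Its zeros are the points with all $\zeta_l=p$ and $(p,q)$ a saddle point of $W$.

Place the $k$th iterate of $z$ at time $t_k$ and interpolate linearly to get $z(t)$. Extend $\lambda$ and $\varepsilon$ as constants on $[t_k,t_{k+1})$. An *exact trajectory* is a solution of $\dot z\in-T_{\lambda(t)}(z)$, obtained by concatenating the flows of Lemma 1.

***Lemma 3:*** For $\|z'\|\le R$ and $g'\in T_{\lambda(t)}(z')$,

$$\langle\dot z(t)+g',z(t)-z'\rangle\le-Q_{\lambda(t)}(z(t)-z')+C_R\,\varepsilon(t).\tag{11}$$

The exact trajectory $z^\sharp$ with $z^\sharp(s)=z(s)$ satisfies

$$\|z(t)-z^\sharp(t)\|^2\le C\int_s^t\varepsilon(r)\,dr,\qquad t\ge s.\tag{12}$$

*Proof:* Since $P_rP_{r,i}=P_r$ and the weights are doubly stochastic, on $[t_k,t_{k+1})$ we have

$$\dot p=-\mu-\sum_l\lambda_l(\hat p-\zeta_l),\qquad \dot\zeta_l=\lambda_l(\hat p-\zeta_l),\qquad \dot q=\pi.$$

The right-hand sides are evaluated at step $k$, with
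$$\mu=\frac{P_1\sum_iF_i}{\sqrt m},\qquad \pi=\frac{P_2\sum_jG_j}{\sqrt{n-m}},\qquad \hat p=\sqrt m\,P_1\hat x_1 .$$
By Lemma 2, $\|\hat p-p\|\le C\varepsilon$.

Sum the local subgradient inequalities and use Lemma 2 and the local Lipschitz bounds to replace their base points by $(\bar x,\bar y)$. This gives

$$
\begin{aligned}
W(p',q)&\ge W(p,q)+\langle\mu,p'-p\rangle-C_R\varepsilon,\\
W(p,q')&\le W(p,q)+\langle\pi,q'-q\rangle+C_R\varepsilon .
\end{aligned}
$$

Add the two exact inequalities at $(p',q')$, as in (1). The filter terms contribute $-Q_\lambda(z-z')+O(\varepsilon)$ to the left side of (11). This proves (11) at $t_k$. It extends to the interval because $\|z(t)-z(t_k)\|\le C\alpha(k)$.

The origin is a zero of every $T_\lambda$, so $\|z^\sharp(t)\|\le\|z(s)\|\le C$. Take $z'=z^\sharp(t)$ and $g'=-\dot z^\sharp(t)$ in (11), and integrate to obtain (12). ■

The next lemma adapts the limit-set argument of [8].

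***Lemma 4:*** Suppose that the gains are constant or $J=0$. There are a closed convex set $K$, a skew-symmetric map $S$, and $z_\infty\in K$ such that $K$ is invariant, $\Phi_t=e^{tS}$ on $K$, and

$$z(t)=e^{tS}z_\infty+o(1).$$

*Proof:* The maps $\Phi_t$ are nonexpansive and fix $0$. By Arzelà–Ascoli, choose $s_j$ with $s_{j+1}-s_j\to\infty$ and $\Phi_{s_j}\to\Psi$ locally uniformly. Along a subsequence $\tau_j$ of these differences, $\Phi_{\tau_j}\to\Theta$. Then $\Theta\Psi=\Psi$, and $\Theta$ commutes with each $\Phi_t$.

Let $K$ be the fixed-point set of the nonexpansive map $\Theta$. It is closed, convex, invariant, and contains $0$. For every $a$, the quantity
$$\|\Theta\Phi_ta-\Phi_ta\|=\|\Phi_t\Theta a-\Phi_ta\|$$
is nonincreasing and tends to zero along $s_j$. Thus every exact trajectory, being bounded, approaches $K$.

For $a,b\in K$, the nonincreasing function $\|\Phi_ta-\Phi_tb\|$ tends to $\|a-b\|$ along $\tau_j$. It is therefore constant. Hence $\Phi_t$ preserves inner products on $K$ and extends to an orthogonal map of $\operatorname{span}K$. These maps form a continuous semigroup, so they equal $e^{tS}$ with $S$ skew-symmetric. Extend $S$ by zero on the orthogonal complement. For $a\in K$ and $t>0$, we also have $e^{-tS}a=\lim_je^{(\tau_j-t)S}a\in K$.

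Fix $\delta>0$. By (12) and integrability of $\varepsilon$, some exact trajectory eventually stays within $\delta$ of $z$. At a later time $s$, it is within $\delta$ of a point $a\in K$. Thus
$$\|e^{-tS}z(t)-e^{-sS}a\|\le2\delta\qquad(t\ge s).$$
Since $\delta$ is arbitrary, $e^{-tS}z(t)$ converges to a point of $K$. ■

The last lemma shows that damping the minimizing variables also slows the maximizing variables.

***Lemma 5:*** Let $z$ now be an exact trajectory with constant gains $\lambda_1\ge\dots\ge\lambda_J>0$. Write $\ell(t)=\mathcal L_\lambda(z(t))$. Then

$$2\int_0^\theta Q_\lambda(\dot z)\,dt\le\|\dot z(0)\|^2-\|\dot z(\theta)\|^2,\qquad \dot\ell=\|\dot z\|^2-2\|\dot X\|^2.\tag{13}$$

If $1/2\le\lambda_l\theta\le2$ for some $l$ and $\operatorname{osc}(z;[0,\theta])\le\delta$, then

$$\|\dot z(\theta)\|^2\le\chi\|\dot z(0)\|^2+\delta^2/\theta^2,\tag{14}$$

where $\chi\in(0,1)$ depends only on $J$.

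*Proof:* Apply (10) to $z(t+h)$ and $z(t)$, and integrate over $[0,\theta]$. Divide by $h^2$ and let $h\downarrow0$. Dominated convergence gives the inequality in (13).

Next, (1) for $\mathcal L_\lambda$ gives

$$
\begin{aligned}
\ell(s)-\ell(r)&\ge\langle\dot q(s),q(s)-q(r)\rangle-\langle\dot X(r),X(s)-X(r)\rangle,\\
\ell(s)-\ell(r)&\le\langle\dot q(r),q(s)-q(r)\rangle-\langle\dot X(s),X(s)-X(r)\rangle .
\end{aligned}\tag{15}
$$

Divide by $s-r$ and let $s\downarrow r$. Right-continuity of $\dot z$ yields $\dot\ell=\|\dot q\|^2-\|\dot X\|^2$, which is the identity in (13). It can be integrated because $\ell$ is Lipschitz.

For (14), put $\Delta=\|\dot z(0)\|^2-\|\dot z(\theta)\|^2$. If $i\ge l$, the vector $\dot\zeta_i=\lambda_i(p-\zeta_i)$ has mean of norm at most $\delta/\theta$ on $[0,\theta]$. Its oscillation is at most $2\lambda_i\delta\le4\delta/\theta$. Hence $\|\dot\zeta_i\|\le5\delta/\theta$.

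If $i\le l$, (13) gives $\int_0^\theta\|\dot p-\dot\zeta_i\|^2dt\le\theta\Delta$. Both bounds apply to $i=l$, so together they control $\dot p$ and every $\dot\zeta_i$:

$$\int_0^\theta\|\dot X\|^2dt\le C_J(\theta\Delta+\delta^2/\theta).\tag{16}$$

Now average $\ell(s)-\ell(r)$ over $r\in[0,\theta/3]$ and $s\in[2\theta/3,\theta]$. The upper bound in (15) equals
$$-\tfrac12\partial_r\|q(s)-q(r)\|^2-\tfrac12\partial_s\|X(s)-X(r)\|^2,$$
so its average is at most $3\delta^2/\theta$. Using (13) and the monotonicity of $\|\dot z\|$ for a lower bound, we get

$$\frac\theta3\|\dot z(\theta)\|^2-2\int_0^\theta\|\dot X\|^2dt\le\frac{3\delta^2}\theta .$$

By (16), $\|\dot z(\theta)\|^2\le C_J'(\Delta+\delta^2/\theta^2)$. This gives (14) with $\chi=C'_J/(1+C'_J)$. ■

### Proof of Theorem 1

Here $z=(p,q)$. In the scaled variables, (6) keeps its form, with $W$ in place of $U$ and $\omega=\kappa/\sqrt{m(n-m)}$ in place of $\kappa$.

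*Step 1: We separate the frequencies.* Since $S$ in Lemma 4 is skew-symmetric,

$$e^{tS}z_\infty=z_0+2\sum_h\big(a_h\cos\omega_ht+b_h\sin\omega_ht\big).$$

Here the $\omega_h>0$ are distinct, $Sz_0=0$, $Sa_h=\omega_hb_h$, and $Sb_h=-\omega_ha_h$.

Fix $h$ and drop this index. For $|\sigma|,|\tau|\le1$, take long-time averages of the curve with the nonnegative weights $1+\sigma\cos\omega t$ and $1+\tau\sin\omega t$. Since $K$ is closed and convex, it contains $z_0+\sigma a$ and $z_0+\tau b$. The unweighted average shows that $z_0=(p_0,q_0)\in K$. As $Sz_0=0$, this point is a saddle point of $W$.

*Step 2: We identify rotating modes.* For $z\in K$ we have $-Sz\in T(z)$. Apply (1) to $z,z'\in K$ with these elements. The slacks sum to $-\langle S(z-z'),z-z'\rangle=0$, so all vanish. Equality in the first line implies
$$\mu\in\partial_pW(p',q),\qquad \pi'\in\partial_qW(p',q).$$

Write $a=(a_p,a_q)$ and $b=(b_p,b_q)$. Taking $z'=z_0+\sigma a$ and $z=z_0+\tau b$, we find that at $(p_0+\sigma a_p,q_0+\tau b_q)$,

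$$\omega\tau a_p\in\partial_pW,\qquad \omega\sigma b_q\in\partial_qW.\tag{17}$$

The restriction of $W$ to this square therefore has slope $\omega\tau\|a_p\|^2$ in $\sigma$ and slope $\omega\sigma\|b_q\|^2$ in $\tau$. It follows that $\|a_p\|=\|b_q\|$, and that $W=v$ on both axes.

If this common norm is nonzero, (17) on the axes is the scaled form of (6), with $u=a_p/\|a_p\|$ and $w=b_q/\|b_q\|$. The same argument applies to $(b,-a)$ in place of $(a,b)$. Finally,

$$a\cos\omega t+b\sin\omega t=(a_p\cos\omega t,\ b_q\sin\omega t)+(b_p\sin\omega t,\ a_q\cos\omega t).$$

Each nonzero term on the right is thus the rotation of a mode, with phase $0$ or $-\pi/2$. Undoing the scaling and using $e(k)\to0$ proves (7).

*Step 3: We prove the converse.* Given a mode, (6) shows that $\omega\tau u\in\partial_pW$ and $\omega\sigma w\in\partial_qW$ at $(p_0+\sigma u,q_0+\tau w)$, for small $\sigma,\tau$. Hence, for small $r>0$,

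$$z^\sharp(t)=(p_0+r\cos(\omega t)u,\ q_0+r\sin(\omega t)w)$$

is an exact trajectory. By uniqueness, this circle contains no zero of $T$. It therefore has positive distance from the closed set of zeros.

Initialize all estimates at the point corresponding to $z^\sharp(0)$. For $\|\alpha\|_2\le1$, Lemma 2 and (12) give
$$\sup_t\|z(t)-z^\sharp(t)\|^2\le C\|\alpha\|_2 .$$
Choose $c$ small and use $e(k)\to0$. This proves part 2). ■

### Proof of Theorem 2

*Step 1: We prove part 1).* The exact trajectory $e^{tS}z_\infty$ of Lemma 4 is bounded and has constant speed. Along it, (10) with $z'=0$ shows that $\dot\zeta_1=p-\zeta_1$ is square integrable. By (13), so is $\dot p-\dot\zeta_1$, and hence $\dot X$.

Since $\ell$ is bounded, the identity in (13) shows that the speed is square integrable. It must therefore be zero. Thus $z(t)$ converges to a zero of $T_\lambda$, and Lemma 2 completes part 1).

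*Step 2: We bound the motion on successively shorter scales.* In part 2), constants may also depend on $\alpha_0,\beta,\gamma$. We have $\varepsilon(k)=O(k^{-\beta})$ and $t_k\sim\alpha_0k^{1-\beta}/(1-\beta)$. Let $k(t)$ be the index with $t\in[t_k,t_{k+1})$, and let $c_0=0$. We prove by downward induction on $l$ that

$$\operatorname{osc}\big(z;[t-k(t)^{c_l},t]\big)=O\big(k(t)^{c_l-\gamma}\big).\tag{18}$$

For $l=J$, this follows from boundedness, since $c_J=\gamma$. Suppose it holds for some $l\ge1$. For large $t$, set

$$k=k(t),\qquad\theta=k^{c_l},\qquad N=\lceil(\log k)^2\rceil,\qquad I=[t-N\theta,t].$$

Because $\gamma<1-\beta$, we have $N\theta=o(t)$. All indices occurring in $I$ are therefore $(1+o(1))k$. On $I$, the gains switch at most once, and $1/2\le\lambda_l\theta\le2$.

Divide $I$ into $N$ pieces of length $\theta$. Each piece is covered by two overlapping intervals of the kind in (18), so $z$ has oscillation $O(\theta k^{-\gamma})$ on it.

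Let $z^\sharp$ be the exact trajectory starting from $z(t-N\theta)$. By (8) and (9),

$$c_l-\beta=2c_{l-1}+\frac{\gamma}{2^J-1}-\beta<2(c_{l-1}-\gamma).$$

The strict inequality absorbs the factor $N$, so (12) yields

$$\sup_I\|z-z^\sharp\|\le C(N\theta k^{-\beta})^{1/2}=O(k^{c_{l-1}-\gamma}).\tag{19}$$

In particular, $z^\sharp$ also has oscillation $O(\theta k^{-\gamma})$ on each piece. On a piece without a switch, Lemma 5 bounds its final squared speed by $\chi$ times its initial squared speed, plus $O(k^{-2\gamma})$.

At a switch, the gains decrease from $\lambda$ to some $\lambda'$. The $\zeta_i$-component of any $g\in T_\lambda(z^\sharp)$ is $-\lambda_i(p^\sharp-\zeta_i^\sharp)$. Hence $T_{\lambda'}(z^\sharp)$ contains an element within

$$\sqrt2\sum_i\lambda_i\|p^\sharp-\zeta_i^\sharp\|\le\sqrt{2J}\,\|g\|$$

of $g$. By Lemma 1, the speed grows by a factor of at most $1+\sqrt{2J}$ over the exceptional piece.

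The initial speed is bounded. Iterating over the pieces, we obtain throughout the last one

$$\|\dot z^\sharp\|^2\le C(\chi^{N-2}+k^{-2\gamma})=O(k^{-2\gamma}).\tag{20}$$

Together, (19) and (20) prove (18) for $l-1$.

*Step 3: We bound the gap.* Use (19) and (20) with $l=1$ and $t=t_k$. The point $z(t_k)$ is within $O(k^{-\gamma})$ of a point $z^\sharp$ at which $T_{\lambda(k)}$ has an element $g$ of norm $O(k^{-\gamma})$.

The sum of the $p$-component and all $\zeta_i$-components of $g$ belongs to $\partial_pW(p^\sharp,q^\sharp)$. Its $q$-component belongs to $-\partial_qW(p^\sharp,q^\sharp)$. Thus

$$W(p^\sharp,q')-W(p',q^\sharp)\le C_Rk^{-\gamma}$$

uniformly over the bounded comparison set. The maximum of the left side is nonnegative, because that set contains an equilibrium.

By Lemma 2, the actual states are within $O(k^{-\beta})$ of the feasible pair $(\bar x,\bar y)$. This is the stated feasibility rate. Since $U$ is locally Lipschitz and $\beta>\gamma$, the gap rate follows.

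*Step 4: We prove convergence of the estimates.* For any common zero $z^\circ$ of the operators $T_\lambda$, (11) gives

$$\frac d{dt}\|z-z^\circ\|^2\le-2Q_{\lambda(t)}(z)+C\varepsilon(t).$$

Therefore $\|z(t)-z^\circ\|$ converges, and $\int_0^\infty Q_{\lambda(t)}(z(t))\,dt<\infty$.

The smallest gain satisfies $\int_0^\infty\lambda_J\,dt=\infty$, because $\beta+\gamma<1$. Hence there is a sequence of times tending to infinity along which all differences $p-\zeta_l$ tend to zero. By boundedness, $z$ converges along a subsequence of these times.

By Step 3, the $(p,q)$-part of the limit has zero gap for every large $R$. The limit is therefore a common zero $z^\circ$. Since $\|z(t)-z^\circ\|$ converges, the whole curve tends to $z^\circ$. Lemma 2 now shows that all estimates converge to the corresponding Nash equilibrium. ■

## References

[1] D. Lei, J. Wang, J. Liu, J. Xi, and Y. Zheng, "Distributed Nash equilibrium seeking in two-coalition zero-sum games under edge agreements," *IEEE Trans. Autom. Control*, doi: 10.1109/TAC.2025.3597241.

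[2] B. Gharesifard and J. Cortés, "Distributed convergence to Nash equilibria in two-network zero-sum games," *Automatica*, vol. 49, pp. 1683–1692, 2013.

[3] Y. Lou, Y. Hong, L. Xie, G. Shi, and K. H. Johansson, "Nash equilibrium computation in subnetwork zero-sum games with switching communications," *IEEE Trans. Autom. Control*, vol. 61, pp. 2920–2935, 2016.

[4] S. Huang, J. Lei, Y. Hong, U. V. Shanbhag, and J. Chen, "No-regret distributed learning in subnetwork zero-sum games," *IEEE Trans. Autom. Control*, vol. 69, pp. 6620–6635, 2024.

[5] A. Rai and S. Mou, "Distributed algorithms for edge-agreements: More than consensus," in *Proc. IEEE Conf. Decis. Control*, 2023, pp. 4417–4422.

[6] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, vol. 60, pp. 2863–2878, 2015.

[7] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, *IEEE Trans. Autom. Control*, vol. 66, 2021.

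[8] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, pp. 97–106, 1973.

[9] R. Goebel, "Stability and robustness for saddle-point dynamics through monotone mappings," *Syst. Control Lett.*, vol. 108, pp. 16–22, 2017.

[10] J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time," *J. Convex Anal.*, vol. 17, pp. 1113–1163, 2010.

[11] M. Divilkovskiy and A. Gasnikov, "Stochastic decentralized optimization of non-smooth convex and convex-concave problems over time-varying networks," 2025, arXiv:2508.09029.

[12] F. Atenas, M. N. Dao, M. K. Tam, and D. Torregrosa-Belén, "Primal-dual forward-reflected splitting with linesearch for distributed min-max problems under local Lipschitz smoothness," 2026, arXiv:2610.23518.

[13] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *J. Math. Anal. Appl.*, vol. 48, pp. 114–126, 1974.

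[14] T. Zheng, J. Li, and A. M.-C. So, "Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems," 2026, arXiv:2607.11056.

[15] J.-H. Kim and A. Alacaoglu, "Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities," 2026, arXiv:2609.15257.

[16] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," in *Proc. Amer. Control Conf.*, 2021.

[17] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Proc. Adv. Neural Inf. Process. Syst.*, 2018.

[18] R. T. Rockafellar, "Monotone operators associated with saddle-functions and minimax problems," in *Proc. Sympos. Pure Math.*, vol. 18, part 1, 1970, pp. 241–250.

[19] H. Brezis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*. Amsterdam: North-Holland, 1973.
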